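# The complexity of global optimality tests for almost every smooth reverse quasiconvex constraint of fixed rank

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how many convex subproblems are needed to test global optimality under a fixed reverse constraint $g(x_1,\dots,x_k)\ge0$. Here $k\ge2$ is fixed, $g$ is of class $C^p$ on a cube with $p\ge2$, and its zero level is regular and somewhere positively curved. The other data may involve any number of variables and are described by $s$ bits. For almost every such $g$, in the sense of prevalence, the worst-case number of subproblems at accuracy $\varepsilon$ is
$$\min\{s\,\varepsilon^{-(k-1)(1/2-1/p)},\ \varepsilon^{-(k-1)/2}\}$$
up to powers of $\log(1/\varepsilon)$, once $s$ exceeds such a power. Thus the typical exponent is below the classical $(k-1)/2$, and smoother constraints are harder. Ordinary branch and bound attains the upper bound for all data at once. The lower bound holds for every such $g$, already for linear programs. For $p=2$ and almost every such $g$, $O(s^k)$ subproblems decide exactly whether the optimal value is at most a given rational number.

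*2020 Mathematics Subject Classification.* 90C26, 90C60, 26B25.

*Key words and phrases.* Reverse quasiconvex constraint, global optimality condition, branch and bound, prevalence.

## 1. INTRODUCTION

A reverse quasiconvex program minimizes a quasiconvex function $f$ over the points of a convex set $C$ at which a quasiconvex function $g$ is nonnegative. Global optimality conditions for this problem and its convex special case have a long history; see [6, 9, 18, 19, 22]. Sisarat and Wangkeeree [17] study the condition
$$g(\bar x)=0,\qquad \partial^\nu_\delta g(\bar x)\subseteq N_\delta(\operatorname{lev}_\le(f,f(\bar x))\cap C,\bar x)\quad\forall\delta\ge0, \tag{1.1}$$
which, for feasible $\bar x$, amounts to Tuy's test
$$\max\{g(x):x\in C,\ f(x)\le f(\bar x)\}=0. \tag{1.2}$$
They seek a hypothesis on $g$ alone under which the test is valid for the various objectives and sets $C$. This suggests fixing the constraint, letting the other data vary, and asking what the test costs. Condition (1.1) contains infinitely many inequalities, each of which is a convex subproblem. How many subproblems does a given constraint require?

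Suppose that $g$ depends on $k$ variables, and put $d=k-1$. The classical count at accuracy $\varepsilon$ is $\varepsilon^{-d/2}$, the number of facets in a polyhedral approximation of a curved $d$-dimensional surface [5]. The same exponent appears in Vavasis's bound for quadratic programs [20] and in Pirani's recent bound for smooth DC programs [15]. Exact solution is NP-hard already for $d=1$ and quadratic data [11, 14].

We show that, for almost every $g$ of class $C^p$ with a regular and somewhere positively curved zero level, the true exponent is
$$\kappa=d\Big(\frac12-\frac1p\Big). \tag{1.3}$$
Up to logarithms, data of $s$ bits require $\min\{s\varepsilon^{-\kappa},\varepsilon^{-d/2}\}$ subproblems in the worst case, provided $s$ exceeds a power of $\log(1/\varepsilon)$ (Corollary 3.3). No curved $C^p$ constraint does better. The exponent increases with smoothness, whereas the exponent $d/p$ of black-box global minimization decreases [13]. At $p=2$ it vanishes: for almost every regular $C^2$ function $g$, linear programs with the additional constraint $g\ge0$ can be decided exactly in polynomial time, given an oracle for $g$ and its gradient (Corollary 3.1).

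The reason for (1.3) is geometric. The surface $g=0$ consists of about $\varepsilon^{-d/p}$ patches, on each of which it is polynomial to within $\varepsilon$. A small linear program can follow the surface throughout one patch, and then forces $\varepsilon^{-\kappa}$ subproblems. For almost every $g$, however, no set described by $s$ bits can approach the surface in many more than $s$ patches without crossing it.

Randomness is known to help optimization. The closest results are the smoothed analysis of low-rank quasiconcave minimization by Kelner and Nikolova [10] and the maximization of a Brownian path by Grill, Valko and Munos [7]. Those results bound an expected cost. Here $g$ is chosen once, and the bound then holds for all data, including data chosen with knowledge of $g$. The proof uses a multiscale form of the isolation idea of [12], with a tail small enough to sum over all inputs as in [4]. The lower bound uses lifted approximations of a parabola [2, 3, 21], products of constraints [16], and a digit encoding related to Matsui's [11].

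Section 2 collects definitions and known facts. Section 3 proves the upper bound, applies it to (1.1), and then proves the lower bounds.

## 2. PRELIMINARIES

Fix an integer $k\ge2$ and a real number $p\ge2$. Put $d=k-1$, $q=\lfloor p\rfloor$ and $Q=[0,1]^k$. For noninteger $p$, $C^p(Q)$ denotes the usual Hölder space. A *dyadic scale* is a number $2^{-i}$ with $i\ge0$ an integer. A maximum over the empty set is $-\infty$.

A Borel set $G\subseteq C^p(Q)$ is *prevalent* [8] if some random element $\xi$ with compactly supported law satisfies $\mathbb P(g_0+\xi\in G)=1$ for every $g_0\in C^p(Q)$. A property holds for *almost every* $g$ if it holds on a prevalent set. Prevalent sets are dense, and in finite dimensions the notion coincides with full Lebesgue measure.

As in [17], write
$$\operatorname{lev}_\le(f,t)=\{x:f(x)\le t\},\qquad N_\delta(E,\bar x)=\{u:\langle u,x-\bar x\rangle\le\delta\ \ \forall x\in E\},$$
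and $\partial^\nu_\delta g(\bar x)=N_\delta(\operatorname{lev}_\le(g,g(\bar x)),\bar x)$.

**Lemma 2.1** ([22, Proposition 1]). *Let $E$ be convex, let $\bar x\in E$, and let $\operatorname{lev}_\le(g,g(\bar x))$ be closed and convex. Then $\partial^\nu_\delta g(\bar x)\subseteq N_\delta(E,\bar x)$ for all $\delta\ge0$ if and only if $\bar x$ maximizes $g$ on $E$.*

**Lemma 2.2** ([1]). *The convex hull of finitely many nonempty polytopes $\{x:A_ix\le b_i\}$ consists of the sums $\sum_i x_i$ with $A_ix_i\le\lambda_ib_i$, $\lambda_i\ge0$ and $\sum_i\lambda_i=1$.*

We also need the sawtooth description of a parabola [2, 21], whose short proof we include.

**Lemma 2.3.** *Let $S_m$ consist of the points $(t_0,\ t_0-\sum_{i=1}^m4^{-i}t_i)$ with*
$$0\le t_0\le1,\qquad 0\le t_i\le2\min\{t_{i-1},1-t_{i-1}\}\quad(1\le i\le m).$$
*Then $z\ge t^2$ for all $(t,z)\in S_m$, and $(t,t^2)\in S_m$ for all $t\in2^{-m}\mathbb Z\cap[0,1]$.*

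*Proof.* Put $h(t)=t(1-t)$. If $v=2\min\{t,1-t\}$, then $4h(t)=v+h(v)$. Since $v+h(v)$ increases on $[0,1]$, we have $4h(t_{i-1})\ge t_i+h(t_i)$. Hence
$$h(t_0)\ge\sum_{i=1}^m4^{-i}t_i+4^{-m}h(t_m),$$
which proves the first assertion. Equality holds when each $t_i$ equals its upper bound. In that case $t_0\in2^{-m}\mathbb Z$ gives $t_m\in\{0,1\}$. $\square$

## 3. MAIN RESULTS

Let $\pi:\mathbb R^n\to\mathbb R^k$ be the projection onto the first $k$ coordinates, and consider
$$\min\{f(x):x\in C,\ g(\pi x)\ge0\}. \tag{P}$$
Here $g\in C^p(Q)$, the set $C\subseteq Q\times\mathbb R^{n-k}$ is compact and convex, and $f$ is continuous and quasiconvex. The dimension $n$ is unrestricted. The optimal value is at most $t$ exactly when $\max_Kg\ge0$, where
$$K=\pi(\operatorname{lev}_\le(f,t)\cap C). \tag{3.1}$$

A *class of instances* is a family $\mathcal K$ of compact subsets of $Q$, each with an integer *size* $s(K)\ge1$, such that at most $2^s$ instances have size $s$. Any fixed binary encoding of a countable collection of triples $(C,f,t)$ yields such a class through (3.1). Linear, semidefinite and quasiconvex polynomial programs with rational data are examples. The *polyhedral class* $\mathcal P$ consists of the sets $\pi(C)\subseteq Q$ with $C$ a rational polytope. Its size is the length of a shortest description listing the nonzero coefficients of the defining inequalities and their positions.

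A *test* chooses a convex set $\Pi\subseteq\mathbb R^k$ and receives either a point of $K\cap\Pi$ or the answer that this set is empty. For (3.1), this is a convex feasibility problem. Each inequality in (1.1) corresponds to a test with a half-space. An *$\varepsilon$-check* of $K$ either finds $y\in K$ with $g(y)\ge-\varepsilon$ or correctly asserts that $\max_Kg<0$. Bisection on $t$ turns such checks into a method for (P).

Let $T_g(s,\varepsilon)$ be the least worst-case number of tests with which a deterministic algorithm, knowing $g$ and $s$, can $\varepsilon$-check every instance of size at most $s$. We use two assumptions, the first for upper bounds and the second for lower bounds.

**(A)** $\nabla g(y)\ne0$ whenever $y\in Q$ and $g(y)=0$.

**(B)** At some $y_0\in\operatorname{int}Q$ we have $g(y_0)=0$ and $\nabla g(y_0)\ne0$, and $\nabla^2g(y_0)$ is positive definite on $\nabla g(y_0)^\perp$.

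**Remark 3.1.** Both assumptions hold if $g$ takes both signs and has a positive definite Hessian on $Q$. These convex functions form a nonempty open subset of $C^p(Q)$, so statements about almost every $g$ have content for reverse convex programs. The complexity bounds do not require $g$ to be quasiconvex.

Fix a class $\mathcal K$. The letter $c$ and all implied constants may depend on $k,p,g,\mathcal K$, but not on the instance or the accuracy.

Set $\theta=2^{-k}\log(1+2^{-k})$, and choose a power of two $B$ such that
$$(2^{k+2}/B)^k\le\theta/2. \tag{3.2}$$
In particular $B\ge2^{k+2}$. For $j\ge0$, let $\mathcal D_j$ be the subdivision of $Q$ into closed cubes of side $R_j=B^{-j}$. Put
$$\alpha_j=j^{-2}R_j^p\quad(j\ge1),\qquad \eta_j=2^{k+2}\alpha_{j+1}\quad(j\ge0).$$
If $\max_Kg\le\eta_j$, define
$$Z_j(g,K)=\#\{D\in\mathcal D_j:\max_{K\cap D}g\ge-\eta_j/2\}.$$
Otherwise put $Z_j(g,K)=0$. We call $g$ *isolating* if, for some $c$,
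$$\sum_{j\ge0}Z_j(g,K)\le c\,s(K)\qquad\text{for all }K\in\mathcal K. \tag{3.3}$$

**Lemma 3.1.** *Almost every $g\in C^p(Q)$ is isolating.*

*Proof.* The isolating functions form a Borel set, because $\mathcal K$ is countable and the maxima above are continuous in $g$.

*Step 1: the random function.* Choose a smooth $\psi:\mathbb R^k\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^k$ and is supported in $(-1,1)^k$. For $D\in\mathcal D_j$ with centre $y_D$, put $\psi_D(y)=\psi((y-y_D)/R_j)$. Colour the cubes of $\mathcal D_j$ with $2^k$ colours according to the parities of their positions. For distinct cubes of one colour, the functions $\psi_D$ have disjoint supports.

Take independent variables $X_D\in[0,1]$ with $\mathbb P(1-X_D\le t)=t^k$ for $0\le t\le1$, and set
$$\xi_j=\alpha_j\sum_{D\in\mathcal D_j}X_D\psi_D,\qquad \xi=\sum_{j\ge1}\xi_j.$$
Then $0\le\xi_j\le2^k\alpha_j$. For $i\le q+1$, the derivatives of $\xi_j$ of order $i$ are $O(\alpha_jR_j^{-i})$, so $\|\xi_j\|_{C^p}=O(j^{-2})$. Thus $\xi\in C^p(Q)$ depends continuously on $(X_D)$ in the product topology, and its law has compact support.

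Fix $g_0\in C^p(Q)$ and $K\in\mathcal K$. Write $g=g_0+\xi$ and $g_j=g_0+\xi_1+\dots+\xi_j$. Since $\alpha_{j+1}\le B^{-2}\alpha_j$,
$$0\le g-g_j\le\eta_j/2\quad(j\ge0),\qquad \eta_j+2^k\alpha_j\le\eta_{j-1}\quad(j\ge1). \tag{3.4}$$
Let $W_j$ count the cubes $D\in\mathcal D_j$ with $\max_{K\cap D}g_j\ge-\eta_j$, and let $A_j$ be the event $\max_Kg_j\le\eta_j$. Both are determined by the $\sigma$-field $\mathcal F_j$ of the first $j$ levels. We have $A_j\subseteq A_{j-1}$ and $Z_j(g,K)\le W_j\mathbf1_{A_j}$.

*Step 2: one level.* By (3.4), each cube counted by $W_j$ lies in a cube counted by $W_{j-1}$. Given $\mathcal F_{j-1}$, there are therefore $B^kW_{j-1}$ candidates.

Fix a colour, and condition also on the level-$j$ variables of the other colours. For each candidate $D$ of this colour that meets $K$,
$$\max_{K\cap D}g_j=m_D+\alpha_jX_D,$$
where $m_D$ is now fixed. Call $D$ *high* if this number exceeds $\eta_j$, and *near* if it lies in $[-\eta_j,\eta_j]$. Candidates missing $K$ are neither. Put
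$$t=1-(\eta_j-m_D)/\alpha_j,\qquad \tau=2^{k+3}B^{-2}\ge2\eta_j/\alpha_j.$$
Then $D$ is high exactly when $1-X_D<t$, and it is near only if $t\le1-X_D\le t+\tau$. If $t\ge1$, the probability of being near is zero. Otherwise $\mathbb P(\text{high})=t_+^k$ and $\mathbb P(\text{near})\le(t_++\tau)^k$. In both cases
$$\mathbb P(\text{near})\le2^k\big(\mathbb P(\text{high})+\tau^k\big).$$
Consequently,
$$\mathbb E\big[(1+2^{-k})^{\mathbf1_{\rm near}}\mathbf1_{\rm not\ high}\big]=1-\mathbb P(\text{high})+2^{-k}\mathbb P(\text{near})\le e^{\tau^k}.$$

Suppose that this colour has $n'$ candidates and contributes $W'$ to $W_j$. These candidates are conditionally independent, and on $A_j$ none is high. Hence
$$\mathbb E\big[e^{2^k\theta W'}\mathbf1_{A_j}\mid\mathcal F_{j-1}\big]\le e^{\tau^kn'}.$$
Hölder's inequality over the $2^k$ colours and (3.2) give
$$\mathbb E\big[e^{\theta W_j}\mathbf1_{A_j}\mid\mathcal F_{j-1}\big]\le\exp(2^{-k}\tau^kB^kW_{j-1})\le e^{\theta W_{j-1}/2}. \tag{3.5}$$

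*Step 3: all levels and all instances.* By (3.5) and the inclusion $A_j\subseteq A_{j-1}$,
$$Y_j=\mathbf1_{A_j}\exp\Big(\theta W_j+\frac\theta2\sum_{i<j}W_i\Big)$$
is a nonnegative supermartingale with $Y_0\le e^\theta$. If $\sum_iZ_i>u>0$, take the first $j$ at which the partial sum exceeds $u$. Then $Z_j>0$, so $A_j$ holds and $Y_j\ge e^{\theta u/2}$. The maximal inequality for nonnegative supermartingales yields
$$\mathbb P\Big(\sum_jZ_j(g,K)>u\Big)\le e^{\theta-\theta u/2}.$$

Thus, almost surely, the sum is finite for every $K$. Now take $u=4s(K)/\theta$. The exceptional probabilities add up to at most $e^\theta\sum_s2^se^{-2s}<\infty$. By the Borel–Cantelli lemma, almost surely only finitely many instances exceed this bound. Enlarging the constant gives (3.3). $\square$

If $|\max_Kg|\le\eta_j/2$, then $Z_i(g,K)\ge1$ for all $i\le j$. Hence an isolating function satisfies
$$|\max_Kg|\le\eta_j/2\quad\Longrightarrow\quad j+1\le c\,s(K). \tag{3.6}$$

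We apply this to standard branch and bound with second-order bounds. There is an integer $M\ge1$ such that every dyadic cube $D\subseteq Q$ of side $r$ has an affine function $\ell_D$ with
$$g\le\ell_D\le g+Mr^2\quad\text{on }D.$$
One may take the first-order Taylor polynomial at the centre, round its coefficients to precision $r^2$, and shift it upwards.

**Algorithm.** Let $\varepsilon\ge0$, and start with the list $\{Q\}$. For each listed cube $D$, of side $r$, do the following.

1. Test $\{y\in D:\ell_D(y)\ge0\}$. If this set misses $K$, discard $D$.
2. Otherwise test $\{y\in D:\ell_D(y)\ge Mr^2-\varepsilon\}$. If a point is returned, output it and stop.

After processing the whole list, report $\max_Kg<0$ if no cube remains. Otherwise replace each remaining cube by its $2^k$ children and repeat.

**Theorem 3.1.** *Let $g\in C^p(Q)$ be isolating and satisfy* (A)*, and let $K\in\mathcal K$ have size $s$.*

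(i) *For $0<\varepsilon\le\frac12$, the algorithm performs an $\varepsilon$-check using at most*
$$c\min\{s\,\varepsilon^{-\kappa}\log^{2d/p}(1/\varepsilon),\ \varepsilon^{-d/2}\}$$
*tests.*

(ii) *If $p=2$, it performs a $0$-check using at most $cs^k$ tests, all on cubes of side at least $2^{-cs}$.*

*Proof.* An output point satisfies $g\ge-\varepsilon$, and $g<0$ on the part of $K$ in any discarded cube. So the answer is correct.

Let $n(r)$ be the number of cubes of side $r$ that are subdivided. The number of tests is at most $2+2^{k+1}\sum_rn(r)$. If a cube $D$ of side $r$ is subdivided, then
$$Mr^2>\varepsilon,\qquad -Mr^2\le\max_{K\cap D}g\le\max_Kg\le Mr^2. \tag{3.7}$$
The first two inequalities hold because the first test on $D$ succeeded and the second failed. The last holds because the entire list was processed without an output.

We claim that a dyadic cube of side $R\ge r$ contains at most
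$$c(R/r)^d \tag{3.8}$$
dyadic cubes of side $r$ that meet $\{|g|\le Mr^2\}$. Suppose that it contains one, and that $R$ is below a suitable constant. By (A) and compactness, some partial derivative of $g$ is bounded away from zero on the large cube, uniformly in that cube. Along a column in this direction, the values of $g$ at consecutive centres change monotonically by at least a constant times $r$. At the centres being counted, $|g|=O(r)$. So each of the $(R/r)^d$ columns contributes $O(1)$ cubes. Larger $R$ are handled by a subdivision into boundedly many cubes.

Taking $R=1$ in (3.8) and summing over $r^2>\varepsilon/M$ gives the bound $c\varepsilon^{-d/2}$.

For the other bounds, the scales with $Mr^2>\eta_0/2$ contribute $O(1)$. For each remaining scale, let $j=j(r)$ be the largest index with $Mr^2\le\eta_j/2$. Each index occurs for boundedly many scales, since $\eta_j/\eta_{j+1}\le4B^p$. Also $r\le R_j$, since $\eta_j\le R_j^2$. The maximality of $j$ gives
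$$R_j^p\le c(j+2)^2r^2. \tag{3.9}$$
By (3.7), each subdivided cube of side $r$ lies in a cube counted by $Z_j(g,K)$. Therefore (3.8) and (3.9) imply
$$n(r)\le c\,Z_j(g,K)\,(j+2)^{2d/p}\,r^{-2\kappa}. \tag{3.10}$$

In (i), $n(r)>0$ implies $r^2>\varepsilon/M$, and hence $j=O(\log(1/\varepsilon))$. Summing (3.10) and using (3.3) proves the assertion.

In (ii), $\kappa=0$. If $n(r)>0$, then (3.6) and (3.7) give $j+1\le cs$. Thus $r\ge2^{-cs}$ by (3.9), and the sum of (3.10) is at most $cs^{1+d}$. $\square$

**Corollary 3.1.** *For almost every $g\in C^2(Q)$ satisfying* (A)*, the following holds. Given a rational polytope $C\subseteq Q\times\mathbb R^{n-k}$, a rational linear $f$ and a rational $t$, one can decide whether the value of* (P) *is at most $t$ in deterministic polynomial time. The algorithm uses an oracle that evaluates $g$ and $\nabla g$ to a requested number of bits.*

*Proof.* Apply Lemma 3.1 and Theorem 3.1(ii) to $\mathcal P$. Each test is a linear program with $O(s)$ additional bits. $\square$

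The same property of $g$ also makes the optimality condition sufficient.

**Corollary 3.2.** *Let $g$ be quasiconvex and isolating, and suppose that the sets* (3.1) *belong to $\mathcal K$ for all rational $t$. Then every $\bar x\in C$ satisfying* (1.1) *for $g\circ\pi$ is a global minimizer of* (P).

*Proof.* By Lemma 2.1, (1.2) holds. If a feasible $x$ had $f(x)<f(\bar x)$, a rational $t$ between these values would give an instance with $\max_Kg=0$. This contradicts (3.6). $\square$

Some hypothesis is needed here to ensure stability in the sense of Tuy [19]. The hypothesis in [17, Theorem 3.2(ii)], that the zero level of $g$ has empty interior, does not suffice.

**Example 3.1.** On $\mathbb R$, let $C=[-1,1]$, $f(x)=(x+\frac12)^2$ and $g(x)=x^2-1$. The feasible set is $\{-1,1\}$, and $x_0=-\frac12$ verifies the standing assumption of [17]. At $\bar x=1$,
$$\operatorname{lev}_\le(f,f(\bar x))\cap C=[-1,1]=\operatorname{lev}_\le(g,0),$$
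so (1.1) holds. Nevertheless $f(-1)<f(1)$. The strict separation used in [17, (3.7)] is unavailable at the boundary point $-1$.

We turn to lower bounds. The first step is to inscribe a large polytope with a short description in the graph of a polynomial.

**Lemma 3.2.** *There is $\delta_1=\delta_1(d,q)>0$ with the following property. Let $P$ be a rational polynomial on $\mathbb R^d$ of degree at most $q$, whose coefficients differ from those of $|u|^2$ by at most $\delta_1$. For each $m\ge1$ there is a polytope $L$ with*
$$\{(u,P(u)):u\in2^{-m}\mathbb Z^d\cap[0,1]^d\}\subseteq L\subseteq\{(u,z):u\in[0,1]^d,\ z\ge P(u)\}.$$
*It is the projection of a rational polytope whose size is polynomial in $m$ and the bit size of $P$.*

*Proof.* Let $\mathcal L$ consist of the affine functions
$$u_i,\qquad (u_i+u_j)/2,\qquad (1+u_i-u_j)/2\qquad(i<j).$$
Let $\mathcal W$ consist of $1$ and the polynomials $1\pm\mu$, where $\mu$ is a nonconstant monomial of degree at most $q-2$. Let $\widehat S$ be the cone generated by $\{1\}\times S_{m+1}$. It is described by homogenizing the inequalities of Lemma 2.3.

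Consider the linear functionals $\Lambda$ on polynomials of degree at most $q$ such that $\Lambda(1)=1$, $0\le\Lambda(\mu)\le1$ for each monomial $\mu$, and
$$\big(\Lambda(w),\Lambda(w\ell),\Lambda(w\ell^2)\big)\in\widehat S\qquad(w\in\mathcal W,\ \ell\in\mathcal L).$$
Let $L$ be the set of the points $(\Lambda(u),\Lambda(P))$. The size bound is clear. Evaluation at a grid point is an admissible functional, which proves the first inclusion.

For the second, fix an admissible $\Lambda$ and put $v=\Lambda(u)\in[0,1]^d$. Lemma 2.3 implies
$$\Lambda\big(w(\ell-\ell(v))^2\big)\ge0\qquad(w\in\mathcal W,\ \ell\in\mathcal L). \tag{3.11}$$
By Taylor's formula,
$$P(u)-P(v)-\langle\nabla P(v),u-v\rangle=\langle H(u)(u-v),u-v\rangle,$$
where $H(u)=\int_0^1(1-t)\nabla^2P(v+t(u-v))\,dt$. The entries of $H-I$ are polynomials of degree at most $q-2$ with coefficients $O(\delta_1)$, uniformly in $v$.

The squares $(\ell(u)-\ell(v))^2$, $\ell\in\mathcal L$, span the quadratic forms in $u-v$, and their sum is $\frac{d+1}2|u-v|^2$. Hence the Taylor remainder equals
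$$\sum_{\ell\in\mathcal L}w_\ell(u)\,(\ell(u)-\ell(v))^2,$$
where $w_\ell-\frac2{d+1}$ has degree at most $q-2$ and coefficients $O(\delta_1)$. For small $\delta_1$, the constant term of $w_\ell$ exceeds the sum of the absolute values of its other coefficients. Then $w_\ell$ is a nonnegative combination of members of $\mathcal W$. Applying $\Lambda$ and using (3.11) gives $\Lambda(P)\ge P(v)$. $\square$

**Lemma 3.3.** *Let $g\in C^p(Q)$ satisfy* (B)*, and put $\Omega=[0,1]^d\times[-1,d+1]$. There are a rational affine bijection $F$ with $F(\Omega)\subseteq Q$, a function $\varphi:[0,1]^d\to[-\frac12,d+\frac12]$ with $\nabla^2\varphi\succeq I$, and constants $\gamma,c_0>0$ with the following properties.*

(i) *For $(a,z)\in\Omega$, we have $g(F(a,z))\ge0$ if $z\le\varphi(a)$, and $g(F(a,z))\le-\gamma(z-\varphi(a))$ otherwise.*

(ii) *For every sufficiently small dyadic cube $a_0+R[0,1]^d\subseteq[0,1]^d$, there are a rational affine function $\lambda$ and a rational polynomial $P$ of degree at most $q$ such that*
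$$|\varphi(a_0+Ru)-\lambda(u)-R^2P(u)|\le c_0R^p\qquad(u\in[0,1]^d).$$
*Both have bit size $O(\log(1/R))$, and the coefficients of $P-|u|^2$ are at most $\delta_1/2$ in absolute value.*

*Proof.* Choose a basis $v_1,\dots,v_d$ of $\nabla g(y_0)^\perp$ in which the Hessian at $y_0$ is $2I$. Choose $v_0$ with $\langle\nabla g(y_0),v_0\rangle=-1$, and set
$$F_h(a,z)=y_0+h\sum_ia_iv_i+h^2zv_0.$$
As $h\downarrow0$, the function $h^{-2}g\circ F_h$ tends to $|a|^2-z$ in $C^2(\Omega)$. Fix a small $h$, and replace $F_h$ by a sufficiently close rational map $F$. Then $\partial_z(g\circ F)\le-\gamma<0$ on $\Omega$. By the implicit function theorem, the zero set of $g\circ F$ is the graph of a $C^p$ function $\varphi$, as close to $|a|^2$ in $C^2$ as we wish. This proves (i) and the stated bounds on $\varphi$.

For (ii), take the Taylor polynomial of degree $q$ at $a_0$. The quadratic coefficients of $P$ are close to those of $|u|^2$, and its higher coefficients are $O(R)$. Finally, round all coefficients to precision $R^p$. $\square$

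Below we identify a subset of $\Omega$ with its image under $F$. To *place* a set over the cube in (ii) means to apply the map
$$(u,z)\longmapsto(a_0+Ru,\ \lambda(u)+R^2z).$$

**Theorem 3.2.** *Let $g\in C^p(Q)$ satisfy* (B)*, and let $\mathcal K=\mathcal P$. There is $c$ such that, for all sufficiently small $\varepsilon$ and all $s\ge\log^c(1/\varepsilon)$,*
$$T_g(s,\varepsilon)\ge\frac{\min\{s\,\varepsilon^{-\kappa},\ \varepsilon^{-d/2}\}}{\log^c(1/\varepsilon)}.$$
*The same bound holds for randomized algorithms that succeed with probability at least $2/3$.*

*Proof.* Let $R$ be the least dyadic scale for which $\omega=c_0R^p$ satisfies $\gamma\omega>\varepsilon$. Let $\rho$ be the least dyadic scale with $\rho^2\ge8\omega$. Then
$$R\asymp\varepsilon^{1/p},\qquad \rho\asymp\varepsilon^{1/2},\qquad (R/\rho)^d\asymp\varepsilon^{-\kappa}.$$
Fix a dyadic scale $\sigma\ge\max\{R,2\rho\}$, and divide $[0,\sigma]^d$ into cubes of side $R$. Over each cube, place the polytope of Lemma 3.2 for the polynomial of Lemma 3.3(ii). Here $m\ge1$ is the least integer with $R2^{-m}\le\rho$.

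Let $K_*$ consist of the points of $\Omega$ obtained from the convex hull of these polytopes by increasing $z$ by at least $2\omega$. Since $\varphi$ is convex,
$$\{(a,z)\in\Omega:a\in\rho\mathbb Z^d\cap[0,\sigma]^d,\ z\ge\varphi(a)+3\omega\}\subseteq K_*\subseteq\{(a,z):z\ge\varphi(a)+\omega\}. \tag{3.12}$$
In particular, $\max_{K_*}g<-\varepsilon$.

Put $\Gamma=2\rho\mathbb Z^d\cap[0,\sigma]^d$. For each $a\in\Gamma$, choose a rational $z_a\in[\varphi(a)-\omega,\varphi(a)]$ with $O(\log(1/\varepsilon))$ bits, and set
$$y_a=(a,z_a),\qquad K_a=\operatorname{conv}(K_*\cup\{y_a\}).$$
Then $\max_{K_a}g\ge0$. By Lemmas 2.2 and 3.2, all these instances have size at most $(\sigma/R)^d\log^{c_1}(1/\varepsilon)$, for a constant $c_1$.

For distinct $a,a'\in\Gamma$, the inequality $\nabla^2\varphi\succeq I$ gives
$$\frac{z_a+z_{a'}}2\ge\varphi\Big(\frac{a+a'}2\Big)+\frac{|a-a'|^2}8-\omega\ge\varphi\Big(\frac{a+a'}2\Big)+3\omega.$$
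By (3.12), the midpoint of $y_a$ and $y_{a'}$ lies in $K_*$.

It follows that a convex set $\Pi$ disjoint from $K_*$ meets at most one $K_a$. Indeed, points of $\Pi\cap K_a$ and $\Pi\cap K_{a'}$ would give positive weight to $y_a$ and $y_{a'}$, respectively. Some convex combination of the two points makes these weights equal, and it lies in $\Pi\cap K_*$.

On every $K_a$, answer each test that meets $K_*$ exactly as on $K_*$. An algorithm making $T$ tests on $K_*$ then runs identically on all but at most $T$ of the $K_a$. It must report $\max_Kg<0$ on $K_*$, and this report is false on each $K_a$. Hence $T\ge|\Gamma|$. For a randomized algorithm, averaging over $a$ gives $\frac23-T/|\Gamma|\le\frac13$, so $T\ge|\Gamma|/3$.

Finally, take the largest dyadic scale $\sigma$ with $(\sigma/R)^d\log^{c_1}(1/\varepsilon)\le s$. Since $\rho/R$ is bounded, this choice is admissible when $c>c_1$ and $\varepsilon$ is small. Either $\sigma=1$ or $(2\sigma/R)^d\log^{c_1}(1/\varepsilon)>s$. In both cases $|\Gamma|\ge(\sigma/2\rho)^d$ gives the result. $\square$

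Lemma 3.1 and Theorems 3.1 and 3.2 together answer the question of the introduction.

**Corollary 3.3.** *Let $\mathcal K$ contain $\mathcal P$, with the sizes of polyhedral instances increased by at most a constant factor. For almost every $g\in C^p(Q)$ satisfying* (A) *and* (B)*, there is $c$ such that*
$$\log^{-c}(1/\varepsilon)\le\frac{T_g(s,\varepsilon)}{\min\{s\,\varepsilon^{-(k-1)(1/2-1/p)},\ \varepsilon^{-(k-1)/2}\}}\le\log^c(1/\varepsilon)$$
*for all sufficiently small $\varepsilon$ and all $s\ge\log^c(1/\varepsilon)$.*

An algorithm might read the description of $C$ instead of using tests. The next theorem indicates that this does not lower the exponent. Its conclusion would refute the nonuniform strong exponential time hypothesis.

**Theorem 3.3.** *Let $p>2$, let $g\in C^p(Q)$ satisfy* (B)*, and let $0\le\kappa'<\kappa$. Suppose that Boolean circuits of size $s^{O(1)}\varepsilon^{-\kappa'}$, reading descriptions of polyhedral instances of length at most $s$, distinguish $\max_Kg\ge0$ from $\max_Kg<-\varepsilon$. Then, for some $\vartheta<1$, satisfiability of CNF formulas with $N$ variables and $N'$ clauses has circuits of size $2^{\vartheta N}(N+N')^{O(1)}$.*

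*Proof.* Choose an integer $h\ge1$ with $\vartheta=(1+2/h)\kappa'/\kappa<1$, and put $b=2^{h+2}$. After adding boundedly many variables, assume that $N=dhl$ for an integer $l$. We may also assume that no variable occurs twice in a clause. Assign to each of the $d$ coordinates $l$ digits $m_1,\dots,m_l\in\{0,\dots,2^h-1\}$. The bits of all these digits are the Boolean variables.

As variables of a linear program, take a probability distribution for each digit and, for each pair of digits of the same coordinate, a joint distribution with these marginals. For each clause, require the probabilities of its literals to sum to at least $1$. For the $\nu$-th coordinate, define the linear expressions
$$u_\nu=\sum_ib^{-i}\,\mathbb Em_i,\qquad w_\nu=\sum_{i,j}b^{-i-j}\,\mathbb E(m_im_j),$$
and put $w=\sum_\nu w_\nu$. A satisfying assignment gives $w=|u|^2$ with $u\in b^{-l}\mathbb Z^d\cap[0,1]^d$.

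If $m_i'$ is an independent copy of $m_i$, integrality gives
$$\mathbb E|m_i-\mathbb Em_i|\le\mathbb E(m_i-m_i')^2=2\operatorname{Var}m_i.$$
Since $m_j$ lies within $2^{h-1}$ of a constant, $|\operatorname{Cov}(m_i,m_j)|\le2^h\operatorname{Var}m_i$. Using this for $i<j$, we obtain
$$w_\nu-u_\nu^2\ge\Big(1-\frac{2^{h+1}}{b-1}\Big)\sum_ib^{-2i}\operatorname{Var}m_i\ge\frac13\sum_ib^{-2i}\operatorname{Var}m_i.$$

Every clause has a literal of probability at least $1/N$. So if the formula is unsatisfiable, some bit has probability $x\in[\frac1{2N},1-\frac1{2N}]$, since otherwise rounding would satisfy it. The digit containing this bit has variance at least $x(1-x)\ge1/(4N)$. Thus, in the unsatisfiable case,
$$w\ge|u|^2+\Delta,\qquad \Delta=b^{-2l}/(12N).$$

Let $R$ be the largest dyadic scale for which $\omega=c_0R^p$ satisfies $8\omega\le R^2\Delta$. It is small when $N$ is large. Take $P$ from Lemma 3.3(ii) for $[0,R]^d$, and take $L$ from Lemma 3.2 for $2P-|u|^2$ with $m=(h+2)l$. Form the polytope of points $(u,(z+w)/2)$, where $(u,z)\in L$ and $(u,w)$ comes from the linear program. If the formula is satisfiable, this polytope meets the graph of $P$. Otherwise it lies at least $\Delta/2$ above that graph.

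Place this polytope over $[0,R]^d$, lower it by a rational number in $[\omega,2\omega]$ of $O(N)$ bits, and intersect with $\Omega$. The resulting instance $K$ has polynomial size. In the satisfiable case $\max_Kg\ge0$. In the unsatisfiable case $z\ge\varphi(a)+\omega$ on $K$, so $\max_Kg<-\varepsilon$ for $\varepsilon=\gamma\omega/2$.

Since $\varepsilon\asymp\Delta^{p/(p-2)}$, we have
$$\varepsilon^{-\kappa}\asymp\Delta^{-d/2}=(12N)^{d/2}\,2^{(1+2/h)N}.$$
Hence $\varepsilon^{-\kappa'}\le2^{\vartheta N}N^{O(1)}$. All data other than the clause inequalities depend only on $N$, and can be built into the circuit. $\square$

**Remark 3.2.** "Almost every" cannot be replaced by "every" in Corollary 3.3. If a $C^\infty$ function satisfies (B), Theorem 3.2 applies with arbitrarily large $p$, so no exponent below $d/2$ is possible for it. Also, Lemma 3.1 is probabilistic. It does not supply a curved isolating function computable in polynomial time, which is why Corollary 3.1 uses an evaluation oracle.

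## 4. CONCLUSIONS

For almost every regular and curved $C^p$ constraint in a fixed number of variables, we have determined the worst-case number of convex subproblems in the global optimality test up to logarithmic factors. The accuracy exponent is $(k-1)(1/2-1/p)$, and ordinary branch and bound attains it. It is zero for $C^2$ constraints and approaches the classical value only as the smoothness tends to infinity. We leave open whether a curved constraint computable in polynomial time can attain this bound on all linear programs.
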